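\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Quantizing Entire Neural Networks by Nonlinear Path Following}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to quantize all the weights of a pre-trained neural network at once. The analysis applies to any architecture with a smooth loss, and it neither linearizes the network nor passes errors from layer to layer. A greedy walk rounds the $P$ weights at a cost governed by the smallest eigenvalues of the principal submatrices of the Hessian. The constant is sharp, and for every loss the bound is within a factor $1+\log P$ of the optimal hereditary rounding cost. A second walk, which avoids only the $r$ sharpest directions, provably generalizes from $O(r\log(eP/r))$ calibration samples. As an application, every deep mean-field network of width $N$ on smooth low-dimensional data can be given $\pm1$ hidden weights with uniform error $O(N^{-2})$. This rate is optimal, and for residual networks the constant does not depend on the depth.
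\end{abstract}

\noindent\textbf{Keywords:} quantization, neural networks, deep learning, discrepancy theory, generalization

\section{Introduction}

A trained neural network is expensive to store and to run, largely because of the precision of its weights. Replacing each weight by a nearby element of a small alphabet is therefore a standard step before deployment. When the weights are rounded independently, their errors accumulate. When they are rounded with the data in view, the errors can be made to cancel.

\citet{LS} made this precise for one layer. Their greedy path-following algorithm quantizes a generic neuron with $N$ weights on $m$ Gaussian samples with squared relative error $m/N$, up to logarithms. They raised the question of whether every network has a quantized version that approximates it on a given data set. They left open the treatment of hidden layers, recurrent networks, and data on manifolds.

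The difficulty is that a network is a nonlinear function of its weights, whereas the tools for making errors cancel are linear. One can apply those tools to each layer separately. One then pays for every layer that an error passes through, and also for errors that never reach the output. Alternatively, one can replace the network by its Taylor expansion, which need not be accurate for a coarse alphabet. Here we round the nonlinear loss itself.

\subsection{Contributions}
Our aim is a theory of quantization for the whole network.
\begin{itemize}
\item Theorem \ref{thm:greedy} bounds the cost of rounding any twice continuously differentiable loss, and Theorem \ref{thm:char} gives a converse for every such loss. Up to one logarithm, the only obstruction to quantization is a large set of weights in which the loss is strongly convex. Corollary \ref{cor:layers} extends the gain of $m/N$ to arbitrary data, weights, depth and architecture.
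\item Theorem \ref{thm:projected} gives a polynomial time algorithm whose output distribution is at most $(eP/r)^{9r}$ times that of independent rounding, at every point. As a result it generalizes from a number of samples proportional to the effective rank $r$, up to a logarithm (Theorem \ref{thm:gen}).
\item Theorem \ref{thm:deep} evaluates the bounds for multilayer, recurrent and residual mean-field networks with arbitrary bounded weights. All hidden weights can be binarized with error $O(N^{-2})$ uniformly over a data manifold, and with error $O(m/N^2)$ on any $m$ inputs. Independent rounding has error of order $1/N$.
\end{itemize}
Section \ref{sec:examples} gives the corresponding lower bounds.

\section{Notation}

We write $C$ for constants that may change from line to line, and $a\lesssim b$ for $a\le Cb$. We set $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The eigenvalues of a symmetric matrix $H$ are $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, and $H_S$ is its principal submatrix on the index set $S$.

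The network has $P\ge2$ weights, each lying between two consecutive elements of its alphabet. An affine change of each coordinate sends these two elements to $\pm1$. The trained network is then a point $w\in\Cc:=[-1,1]^P$, and a quantized network is a vertex $q\in\{-1,1\}^P$. This covers binary, ternary and multi-bit alphabets alike. The law of independent unbiased rounding of $x\in\Cc$ is
\[
\mu_x(s):=\prod_{i=1}^P\frac{1+s_ix_i}{2},\qquad s\in\{-1,1\}^P.
\]
A \emph{loss} is a real function $f$ of class $C^2$ on a neighborhood of $\Cc$, and $H(x)=\nabla^2f(x)$. It need not be convex. The main example is the distance, on some data, between the outputs of the networks with weights $x$ and $w$.

\section{Background}

Most of the theory that followed \citet{LS} concerns one layer at a time. \citet{ZZS} extended the analysis to other data distributions. \citet{ZS} bounded the error of a stochastic variant across several layers, at the price of a multiplicative factor for each layer. \citet{MS} observed that a neuron can be moved within the kernel of its input matrix until all but $m$ of its weights are extreme, and we use this observation in Corollary \ref{cor:layers}. The OPTQ algorithm of \citet{OPTQ} was analyzed by \citet{ZZCS}, and its generalization error by \citet{GS}.

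Methods aimed at the output of the network typically start from a Taylor expansion of the loss \citep{AdaRound,YAQA}. The closest work to ours is DiscQuant \citep{DQ}. It applies discrepancy theory to the gradients of the loss and proves generalization when their covariance has decaying eigenvalues. Its guarantee concerns the first order approximation of the loss. Ours concerns the loss.

In discrepancy theory, one rounds a point of the cube while nearly preserving a linear map. The Euclidean case has a sharp answer \citep{Ban}, and the Koml\'os conjecture for the maximum norm was recently proved by \citet{GFL}. We borrow several ideas from this literature. Hereditary discrepancy is the benchmark of \citet{LSV}. Rounding by a walk that freezes coordinates at the boundary goes back to \citet{BF}, \citet{Bansal} and \citet{LM}. Stepping in directions where a potential has little curvature appears in pipage rounding \citep{AS}, and in \citet{BLV} and \citet{PV}, who design potentials for specific balancing problems. \citet{Larsen} relates Euclidean hereditary discrepancy to eigenvalues, which is close to the quadratic case of Theorem \ref{thm:char}. Our first walk applies these ideas to an arbitrary loss.

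The step sizes of our second walk are those of stochastic localization on the cube \citep{Eldan}, which \citet{EKZ} run under linear constraints. The passage from a pointwise bound on an output distribution to generalization is the max-information argument of \citet{Dwork}. To our knowledge, it has not been shown before that a walk with adaptively chosen constraints obeys such a pointwise bound while rounding accurately.

\section{Algorithm and Intuition}

An unbiased step costs nothing to first order, and to second order it costs the curvature of $f$ in its direction. Progress toward a vertex is measured by
\[
V(x):=\sum_{i=1}^P(1-x_i^2),
\]
and every unbiased step of a given length makes the same expected progress. It is therefore natural to step in the flattest direction available. That direction may turn as we move, so we recompute it at every step.

Fix a step size $\eta>0$. The \emph{greedy walk} starts at $x_0=w$. While $S_t:=\{i:|x_{t,i}|<1\}$ is nonempty, it takes a unit eigenvector $v_t$ of $H(x_t)_{S_t}$ for the smallest eigenvalue, extended by zeros, and sets
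\begin{equation}\label{eq:greedy}
\begin{aligned}
a_t^\pm&:=\max\{a\in[0,\eta]:x_t\pm av_t\in\Cc\},\\
x_{t+1}&:=x_t\pm a_t^\pm v_t\quad\text{with probability }a_t^\mp/(a_t^++a_t^-).
\end{aligned}
\end{equation}
Its output $q$ is the vertex at which it stops.

The greedy walk lets the calibration data choose every direction, so it may overfit. Our second walk moves at random, and lets the data veto at most $r$ directions at a time. Put
\[
n_t:=P(1-\eta^2/4)^t,\qquad k_t:=r\wedge\lfloor n_t\rfloor,\qquad T:=\lceil4\eta^{-2}\log(P/\eta)\rceil .
\]
Let $D_t:=\operatorname{diag}(1-x_{t,i}^2)$, and let $\Pi_t$ be the projection onto the orthogonal complement of the top $k_t$ eigenvectors of $D_tH(x_t)D_t$. With $\xi_t$ independent and uniform on $\{-1,1\}^P$, the \emph{projected walk} is
\begin{equation}\label{eq:projected}
x_0:=w,\qquad x_{t+1}:=x_t+\eta D_t\Pi_t\xi_t\quad(t<T),\qquad q\sim\mu_{x_T}.
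\end{equation}
One should think of $n_t$ as the number of undecided weights. The number of vetoed directions must fall with it, or the walk would stall.

To describe the costs, fix a level $B\in(f(w),\infty]$ and let $\Cc_B:=\{x\in\Cc:f(x)\le B\}$. Only the curvature on this low-loss region will matter. Define
\begin{align*}
\kappa_k&:=\sup_{x\in\Cc_B}\ \max_{|S|=k}\ \lambda_{\min}(H(x)_S)_+,\\
\rho_k&:=\sup_{x\in\Cc_B}\ \inf\Big\{\max_iR_{ii}:\ H(x)\preceq Z+R,\ \ Z,R\succeq0,\ \ \operatorname{rank}Z\le k\Big\},\\
\tau_k&:=\sup_{x\in\Cc_B}\ \sum_{j>k}\lambda_j(H(x))_+ .
\end{align*}
All three sequences are non-increasing. The number $\kappa_k$ is the curvature we may be forced to accept when $k$ weights remain. The numbers $\rho_k$ and $\tau_k$ are the curvature per weight and the total curvature that survive the removal of $k$ directions.

For comparison, take $B=\infty$ and round one coordinate at a time. This shows that independent rounding increases the expected loss by at most $P\kappa_1/2$, with equality for $f(x)=\|x\|_2^2$ and $w=0$.

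\section{Main Results}

We begin with the training error. The longer proofs are deferred to Section \ref{sec:core}.

\begin{theorem}\label{thm:greedy}
Let $f$ be any loss, and let $\omega$ be the modulus of continuity of $H$ on $\Cc$ in the operator norm. The greedy walk stops after at most $P\eta^{-2}+2P$ steps in expectation. Its output satisfies $\E q=w$ and
\[
\E[f(q)\wedge B]\le f(w)+\frac12\sum_{k=1}^P\kappa_k+\frac P2\,\omega(\eta).
\]
\end{theorem}

A particular point may happen to be easy to round, so a converse has to be hereditary, as it is for linear maps. Call a box in $\Cc$ a \emph{$\delta$-cell} if each of its sides has length $0$ or $2\delta$. This is a cell of a finer grid with some weights held fixed. The \emph{hereditary rounding cost} $\Rc(f)$ is the least number with the following property. For every $\delta>0$ and every point $w'$ of every $\delta$-cell, there is a random vertex $q'$ of that cell with $\E q'=w'$ and $\E f(q')\le f(w')+\Rc(f)\delta^2$.

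\begin{theorem}\label{thm:char}
For every loss $f$, with $B=\infty$,
\[
\frac12\max_kk\kappa_k\ \le\ \Rc(f)\ \le\ \frac12\sum_{k=1}^P\kappa_k\ \le\ \frac{1+\log P}{2}\max_kk\kappa_k .
\]
\end{theorem}
\begin{proof}
Take an interior point $x$, a set $S$ of size $k$, and the $\delta$-cell centered at $x$ with free coordinates $S$. By Taylor's theorem, every unbiased rounding of $x$ in this cell costs at least $\frac12k\lambda_{\min}(H(x)_S)\delta^2-o(\delta^2)$. Since $H$ is continuous and $\Rc(f)\ge0$, the first inequality follows.

For the second, rescale a $\delta$-cell to a cube, which multiplies the Hessian by $\delta^2$. Apply Theorem \ref{thm:greedy}, whose proof works in every dimension, and take a limit point of the output laws as $\eta\to0$. The third inequality is the bound on the harmonic sum.
\end{proof}

The first consequence needs no information about the spectrum. Suppose the weights are partitioned into neurons, with $N$ weights per neuron on average. Suppose also that, in computing the loss, each neuron's weights are used only to form inner products with at most $m$ vectors. For a dense layer, $m$ is the number of samples. For a convolutional or recurrent layer, it also counts positions or time steps.

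\begin{corollary}\label{cor:layers}
For every such network with a $C^2$ loss, the greedy walk satisfies, with $B=\infty$,
\[
\E f(q)-f(w)\le\frac mN\cdot\frac{P\kappa_1}{2}+\frac P2\,\omega(\eta).
\]
\end{corollary}
\begin{proof}
There are $P/N$ neurons, so a set $S$ with $|S|>mP/N$ contains more than $m$ weights of one neuron. Some nonzero change $v$ of these weights preserves all $m$ of that neuron's inner products. By induction along the order of computation, moving along $v$ changes no value computed by the network. Hence $v^TH(x)v=0$, and $\kappa_k=0$ for $k>mP/N$. For the other $k$, use $\kappa_k\le\kappa_1$ in Theorem \ref{thm:greedy}.
\end{proof}

The bound for independent rounding therefore improves by the factor $m/N$, whatever the depth. For a single neuron, with $f(x)=\|X(x-w)\|_2^2$, letting $\eta\to0$ recovers the classical bound $\|X(w-q)\|_2^2\le m\max_t\|X_t\|_2^2$, where the $X_t$ are the columns of $X$.

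When $m$ exceeds $N$, the gain must come from the spectrum of the Hessian. For $1\le r\le P$ define
\[
\gamma_0:=\rho_0,\qquad\gamma_k:=\min\{\rho_{k\wedge r},\ \tau_{k\wedge r}/k\}\quad(k\ge1),\qquad K:=9r\log(eP/r).
\]

\begin{theorem}\label{thm:projected}
Let $f$ be of class $C^3$, with all partial derivatives of orders one to three bounded by $M$ on $\Cc$, and let $0<\eta\le P^{-3}$. The output of the projected walk satisfies $\E q=w$,
\begin{equation}\label{eq:cost}
\E[f(q)\wedge B]\le f(w)+4\sum_{k=0}^{P-1}\gamma_k+2MP^3\eta\log(P/\eta),
\end{equation}
and
\begin{equation}\label{eq:dom}
\P(q=s)\le e^K\mu_w(s)\qquad\text{for every }s\in\{-1,1\}^P .
\end{equation}
\end{theorem}

The last term of \eqref{eq:cost} is at most $\varepsilon$ for a number of steps polynomial in $P$, $M$ and $1/\varepsilon$. The right side of \eqref{eq:dom} does not involve the loss, so it does not involve the data. This is why the quantized network generalizes.

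Let $y,y_1,\dots,y_m$ be independent samples from any distribution, with $w$ fixed before they are drawn. Let $c(s,y)\ge0$ be any square integrable measure of the error of the network $s$ on $y$. It may be discontinuous, as the classification error is. Put
\[
\Lc(s):=\E_y\,c(s,y),\qquad\Lc_2(s):=\E_y\,c(s,y)^2,\qquad\widehat\Lc(s):=\frac1m\sum_{i=1}^mc(s,y_i).
\]

\begin{theorem}\label{thm:gen}
Run the projected walk with $\eta\le P^{-3}$ on any loss built from $y_1,\dots,y_m$. For each $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:gen}
\Lc(q)\le\widehat\Lc(q)+\sqrt{\frac{2(K+u)\Lc_2(q)}{m}} .
\end{equation}
On this event, $\Lc(q)\le2\widehat\Lc(q)+2(K+u)/m$ if $c\le1$. If instead $\Lc_2\le\Gamma\Lc^2$ at every vertex and $m\ge8\Gamma(K+u)$, then $\Lc(q)\le2\widehat\Lc(q)$.
\end{theorem}
\begin{proof}
Fix a vertex $s$, and let $F_s$ be the event that \eqref{eq:gen} fails with $s$ in place of $q$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we have $\E e^{-\theta c(s,y)}\le\exp(-\theta\Lc(s)+\theta^2\Lc_2(s)/2)$ for $\theta\ge0$. Chernoff's bound gives $\P(F_s)\le e^{-K-u}$. By Lemma \ref{lem:dom}, the bound \eqref{eq:dom} holds conditionally on the samples, whatever the loss. The probability of failure is therefore
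\[
\sum_s\E\big[\P(q=s\mid y_1,\dots,y_m)\mathbf 1_{F_s}\big]\le e^K\sum_s\mu_w(s)\P(F_s)\le e^{-u}.
\]
If $c\le1$, use $\Lc_2\le\Lc$ and $\sqrt{2ab}\le a/2+b$. The last claim follows by substitution.
\end{proof}

\begin{remark}
Suppose that $\lambda_j(H(x))\le\Lambda j^{-p}$ on $\Cc_B$ for some $p>1$. Then $\tau_k\lesssim\Lambda k^{1-p}$ and $\rho_0\le\Lambda$, so
\[
\sum_k\gamma_k\lesssim\Lambda(\rho_0/\Lambda)^{1-1/p}+\Lambda r^{1-p}\log(eP/r),
\]
with a constant depending on $p$. If the curvature is spread evenly over the weights, meaning $\rho_0\lesssim\Lambda/P$, the cost tends to zero with the size of the network even though the alphabet is fixed. A polylogarithmic rank $r$ is enough for this.
\end{remark}

We now turn to networks for which the curvature bounds can be proved outright. Let $\varphi$ be a smooth activation whose derivatives of every positive order are bounded, such as tanh, softplus or GELU. Starting from features $h^{(0)}(y)\in\R^N$, with $N\ge2$, set
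\begin{equation}\label{eq:net}
z^{(\ell)}=\tfrac1NW^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad
h^{(\ell)}=\alpha h^{(\ell-1)}+\beta\varphi(z^{(\ell)}),\qquad
\Phi_W=\tfrac1N\langle a,h^{(L)}\rangle .
\end{equation}
The matrices $W^{(1)},\dots,W^{(L)}\in[-1,1]^{N\times N}$ and the vectors $a,b^{(\ell)}\in[-1,1]^N$ are arbitrary. Only the matrices are quantized. We allow two cases.
\begin{itemize}
\item If $(\alpha,\beta)=(0,1)$, the network is a multilayer perceptron. It may be recurrent, in which case all the $W^{(\ell)}$ are one matrix and are quantized as one.
\item If $(\alpha,\beta)=(1,1/L)$, the network is residual, with a separate matrix in each layer.
\end{itemize}

\begin{theorem}\label{thm:deep}
For every network \eqref{eq:net} the following hold.
\begin{enumerate}
\item[(i)] If each coordinate of $h^{(0)}$ is a function on $[0,1]^d$ with $C^{2d}$ norm at most $\Lambda$, then there are matrices $Q^{(\ell)}\in\{-1,1\}^{N\times N}$ with
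\[
\sup_{y\in[0,1]^d}|\Phi_Q(y)-\Phi_W(y)|\le\frac C{N^2}.
\]
\item[(ii)] For any inputs with $h^{(0)}(y_1),\dots,h^{(0)}(y_m)\in[-1,1]^N$, there are such matrices with
\[
\Big(\frac1m\sum_{i=1}^m|\Phi_Q(y_i)-\Phi_W(y_i)|^2\Big)^{1/2}\le\frac{Cm}{N^2}.
\]
\end{enumerate}
The constant depends only on $\varphi$ and $L$, and in (i) also on $d$ and $\Lambda$. For residual networks it does not depend on $L$. The projected walk with $r=P$ and sufficiently small $\eta$, run on the loss \eqref{eq:loss}, attains both bounds in expectation.
\end{theorem}

In a perceptron, changing a single weight can move the output by an amount of order $N^{-2}$. Part (i) says that on a data manifold, all of the weights can be binarized at that same order of cost.

\section{Examples and Lower Bounds}\label{sec:examples}

\subsection{The Training Error}
Let $f(x)=\frac12\sum_kc_kx_k^2$ with $c_1\ge\dots\ge c_P\ge0$, and let $w=0$. Then $\kappa_k=c_k$ and $\rho_k\le c_{k+1}$, and every vertex costs $\frac12\sum_kc_k$. So Theorem \ref{thm:greedy} is exact for every sequence $(\kappa_k)$, and \eqref{eq:cost} with $r=P$ is tight up to a factor of $8$.

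The logarithm in Theorem \ref{thm:char} cannot be removed. Take $f(x)=-\log(1+\sum_i\cos(\pi x_i/2))$. Its Hessian is the sum of a rank one matrix and a nonnegative diagonal matrix of trace at most $\pi^2/4$. Interlacing gives $\kappa_k\le\pi^2/(4(k-1))$ for $k\ge2$, and directly $\kappa_1\le\pi^2/2$. Thus $\max_kk\kappa_k\le\pi^2/2$. Yet every vertex satisfies $f(q)-f(0)=\log(1+P)$.

\subsection{The Number of Samples}
The order of $K$ in \eqref{eq:dom} is optimal. Split the weights into $r$ blocks of equal size, let $f$ be the sum of the squared block sums, and let $w=0$. Then $\rho_k\le2$ and $\rho_r=0$, so $\E f(q)\le9r$ for small $\eta$. Any law with this property gives mass at least $1/2$ to $\{f\le18r\}$. On the other hand,
\[
\mu_0(f\le18r)\le e^{18r}\,\E_{\mu_0}e^{-f}\le(Cr/P)^{r/2},
\]
because each block sum takes any given value with probability $O(\sqrt{r/P})$.

No algorithm can use substantially fewer than $r$ samples. Let $G$ be an unknown $r\times P$ standard Gaussian matrix, with $r\ge\log P$. Let $y=r^{-1/2}G^Tg$ with $g\sim\mathcal N(0,I_r)$, let $c(s,y)=\langle s,y\rangle^2$, and let $w=0$. Then $\Lc(s)=\|Gs\|_2^2/r$. Given $g_1,\dots,g_m$, the projection of $G$ orthogonal to their span is independent of the samples. Every algorithm therefore has $\E\Lc(q)\ge P(1-m/r)$, whereas independent rounding has $\E\Lc(q)=P$.

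In the same example $\Gamma=3$. The Hessian of $\widehat\Lc$ has rank at most $r$, and for $m\ge r$ its diagonal is $O(1)$ with probability $0.99$. So once $m\ge Cr\log(eP/r)$, Theorems \ref{thm:projected} and \ref{thm:gen} give $\Lc(q)\lesssim r$ with probability $0.9$.

\subsection{Deep Networks}
The rate in Theorem \ref{thm:deep}(i) is optimal for perceptrons of every depth. Let $\varphi$ be the identity on $[-1,1]$. Take $h^{(0)}=0$ and $a=b^{(L-1)}=(1,\dots,1)$, with all other biases zero. If $L=1$, take $h^{(0)}=(1,\dots,1)$ instead. Then $\Phi_W=N^{-2}\sum_{ij}W^{(L)}_{ij}$ for all choices of the matrices. If this sum of entries is $N^2-1$, parity forces an error of at least $N^{-2}$ for every sign matrix. If $W^{(L)}=0$, independent rounding has root mean square error exactly $1/N$.

\section{Future Work}

Our walks take polynomially many small steps and compute eigenvectors at each one. They are much slower than layerwise methods, and we have not tested them numerically. It would be valuable to obtain the same guarantees from a few passes over the weights. Our bounds on the training error require smoothness, so they do not cover the empirical loss of a ReLU network. The bound \eqref{eq:dom} has no such restriction, since it holds for any rule that vetoes $k_t$ directions. Finally, outside Corollary \ref{cor:layers} and Theorem \ref{thm:deep}, the decay of the curvature is a hypothesis. Proving it for networks produced by gradient descent remains open.

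\section{Proofs: Supporting Lemmata}

The first three lemmata concern the projected walk with $\eta\le P^{-3}$. Write $\E_t$ for expectation given the past, and $\zeta=\Pi_t\xi_t$. Given the past, $\zeta$ is symmetric and
\[
\E_t\zeta\zeta^T=\Pi_t,\qquad\|\zeta\|_2\le\sqrt P,\qquad\|\zeta\|_1\le P .
\]
For $s_i=\pm1$ we have the identity
\begin{equation}\label{eq:factor}
1+s_ix_{t+1,i}=(1+s_ix_{t,i})\big(1+\eta(s_i-x_{t,i})\zeta_i\big).
\end{equation}
Since $2\eta\sqrt P<1$, it shows in particular that the walk stays in $\Cc$.

\begin{lemma}\label{lem:progress}
Let $U_t:=\sum_i(1-x_{t,i}^2)^{1/2}$. Then $\E U_t\le2n_t$ for all $t\le T$.
\end{lemma}
\begin{proof}
Fix $i$, and write $x=x_{t,i}$ and $a=\eta\zeta_i$. Multiplying the two cases of \eqref{eq:factor} gives $1-x_{t+1,i}^2=(1-x^2)((1-xa)^2-a^2)$. Moreover,
\[
\sqrt{(1-xa)^2-a^2}\le1-xa-\frac{a^2}{2(1-xa)} .
\]
The average of the right side over $\pm a$ is at most $1-a^2/2$. Since $\sum_i(1-\Pi_{t,ii})=k_t\le n_t$,
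\[
\E_tU_{t+1}\le U_t-\frac{\eta^2}2\sum_i\Pi_{t,ii}(1-x_{t,i}^2)^{1/2}\le\Big(1-\frac{\eta^2}2\Big)U_t+\frac{\eta^2}2n_t .
\]
Now use $U_0\le P$ and induction, noting that $(1-\eta^2/2)2n_t+\eta^2n_t/2=2n_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:dom}
For any adapted choice of orthogonal projections $\Pi_t$ of corank $k_t$, the bound \eqref{eq:dom} holds.
\end{lemma}
\begin{proof}
Fix $s$, and let $c_i=s_i-x_{t,i}$, so that $|c_i|\le2$. By \eqref{eq:factor},
\[
\mu_{x_{t+1}}(s)=\mu_{x_t}(s)\prod_i(1+\eta c_i\zeta_i).
\]
If $k_t=0$, the $\zeta_i$ are independent signs and the product has mean one. Otherwise expand it in powers of $\eta$. The odd terms have mean zero. With $\Pi^\perp=I-\Pi_t$, the quadratic term has mean
\[
\eta^2\sum_{i<j}c_ic_j\Pi_{t,ij}=\frac{\eta^2}2\Big(\sum_ic_i^2\Pi^\perp_{ii}-c^T\Pi^\perp c\Big)\le2\eta^2k_t .
\]
The term of degree $j$ is at most $(2\eta P)^j/j!$ in absolute value. As $2\eta P\le1$, the even terms of degree at least four total at most $\eta^4P^4$. Hence
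\[
\E_t\mu_{x_{t+1}}(s)\le\mu_{x_t}(s)\exp(2\eta^2k_t+\eta^4P^4).
\]
At most $4\eta^{-2}\log P+1$ steps have $k_t\ge1$, so the terms $\eta^4P^4$ total at most $(4\log P+1)/P^2\le1$. Since $\eta^2=4(n_t-n_{t+1})/n_t$,
\[
\sum_t2\eta^2k_t\le8\int_0^P\min\{r/u,1\}\,du=8r\log(eP/r).
\]
Finally, $\P(q=s)=\E\mu_{x_T}(s)$ and $1\le r\log(eP/r)$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $x_t\in\Cc_B$, then $\tr(\Pi_tD_tH(x_t)D_t)\le\min\{\rho_{k_t}U_t,\tau_{k_t}\}$.
\end{lemma}
\begin{proof}
Drop the index $t$. Suppose $H\preceq Z+R$ with $Z,R\succeq0$ and $\operatorname{rank}Z\le k$. Weyl's inequality gives $\lambda_{k+j}(DHD)\le\lambda_j(DRD)$, so
\[
\tr(\Pi DHD)=\sum_{j>k}\lambda_j(DHD)\le\sum_iD_{ii}^2R_{ii}.
\]
This is at most $U\max_iR_{ii}$, which gives the first bound. It is also at most $\tr R$. The second bound follows by splitting the positive part of $H$ after its $k$th eigenvalue.
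\end{proof}

The remaining lemmata concern the network \eqref{eq:net}, and constants have the dependence stated in Theorem \ref{thm:deep}. In both cases of that theorem, $\beta L\le C$ and $(\alpha+C\beta)^\ell\le C'$ for $\ell\le L$. With products of vectors taken entrywise, define the backward signals by
\[
p^{(L)}=a,\qquad g^{(\ell)}=p^{(\ell)}\varphi'(z^{(\ell)}),\qquad p^{(\ell-1)}=\alpha p^{(\ell)}+\tfrac\beta N(W^{(\ell)})^Tg^{(\ell)} .
\]

Let $\Hc$ be the Sobolev space $H^d$ on $[0,1]^d$. We use three standard facts \citep{AF}. First, $\|u\|_\infty\lesssim\|u\|_\Hc$. Second, $\|uv\|_\Hc\lesssim\|u\|_\Hc\|v\|_\Hc$. Third, functions in $H^{2d}$ extend boundedly to periodic $H^{2d}$ functions on a larger cube. Truncating the Fourier series of the extension at frequencies of order $j^{1/d}$ gives, for each $j\ge0$, a subspace $E_j\subset\Hc$ with
\begin{equation}\label{eq:width}
\dim E_j\le j,\qquad\operatorname{dist}_\Hc(u,E_j)\lesssim\frac{\|u\|_{C^{2d}}}{j+1}.
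\end{equation}

\begin{lemma}\label{lem:smooth}
In the setting of Theorem \ref{thm:deep}(i), every coordinate of $z^{(\ell)},h^{(\ell)},p^{(\ell)}$ and $g^{(\ell)}$ has $C^{2d}$ norm at most $C$, for all matrices with entries in $[-1,1]$. In the setting of (ii), the same holds for their absolute values at each input.
\end{lemma}
\begin{proof}
Let $M_j(\ell)$ be the largest supremum norm of a derivative of order $j$ of a coordinate of $h^{(\ell)}$. Each row of $W^{(\ell)}/N$ has $\ell_1$ norm at most one. Suppose $M_i\le C$ in all layers for all $i<j$. The chain rule, or the linear growth of $\varphi$ when $j=0$, gives
\[
M_j(\ell)\le(\alpha+C\beta)M_j(\ell-1)+C\beta .
\]
Hence $M_j\le C$. Induction on $j$ bounds $h^{(\ell)}$, and therefore $z^{(\ell)}$. The recursion for $p^{(\ell)}$ is linear with coefficients bounded in $C^{2d}$. Each of its steps multiplies the largest norm by at most $\alpha+C\beta$, which bounds $p^{(\ell)}$ and $g^{(\ell)}$. Setting (ii) needs only the case $j=0$.
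\end{proof}

\begin{lemma}\label{lem:derivs}
Let dots denote derivatives with respect to the matrices in a direction $(Y^{(\ell)})_\ell$, at any point of the cube. Then
\begin{align*}
\dot\Phi&=\frac\beta{N^2}\sum_{\ell,i,j}Y^{(\ell)}_{ij}g^{(\ell)}_ih^{(\ell-1)}_j,\\
\|\ddot\Phi\|&\le\frac{C\beta}{N^3}\sum_\ell\bigg(\sum_i\Big\|\sum_jY^{(\ell)}_{ij}h_j^{(\ell-1)}\Big\|^2+\sum_j\Big\|\sum_iY^{(\ell)}_{ij}g_i^{(\ell)}\Big\|^2\bigg).
\end{align*}
The norm is that of $\Hc$ in setting (i), and the absolute value at any one input in setting (ii).
\end{lemma}
\begin{proof}
The features $h^{(0)}$ do not depend on the matrices, and differentiating \eqref{eq:net} gives
\begin{align*}
\dot z^{(\ell)}&=\tfrac1NY^{(\ell)}h^{(\ell-1)}+\tfrac1NW^{(\ell)}\dot h^{(\ell-1)},&
\dot h^{(\ell)}&=\alpha\dot h^{(\ell-1)}+\beta\varphi'\dot z^{(\ell)},\\
\ddot z^{(\ell)}&=\tfrac2NY^{(\ell)}\dot h^{(\ell-1)}+\tfrac1NW^{(\ell)}\ddot h^{(\ell-1)},&
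\ddot h^{(\ell)}&=\alpha\ddot h^{(\ell-1)}+\beta\varphi'\ddot z^{(\ell)}+\beta\varphi''\,(\dot z^{(\ell)})^2,
\end{align*}
where $\varphi'$ and $\varphi''$ are evaluated at $z^{(\ell)}$. Telescoping $\frac1N\langle p^{(\ell)},\dot h^{(\ell)}\rangle$ over $\ell$ gives the formula for $\dot\Phi$. Telescoping $\frac1N\langle p^{(\ell)},\ddot h^{(\ell)}\rangle$ gives
\begin{equation}\label{eq:second}
\ddot\Phi=\sum_\ell\Big(\frac{2\beta}{N^2}\langle(Y^{(\ell)})^Tg^{(\ell)},\dot h^{(\ell-1)}\rangle+\frac\beta N\langle p^{(\ell)}\varphi'',(\dot z^{(\ell)})^2\rangle\Big).
\end{equation}

For a vector $u$ of $N$ functions, let $\|u\|_*^2=\frac1N\sum_i\|u_i\|^2$. The matrix $W^{(\ell)}/N$ is a contraction in this norm. Put
\[
A_\ell=\big\|\tfrac1NY^{(\ell)}h^{(\ell-1)}\big\|_*,\qquad A'_\ell=\big\|\tfrac1N(Y^{(\ell)})^Tg^{(\ell)}\big\|_* .
\]
By Lemma \ref{lem:smooth} and the product inequality,
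\[
\|\dot z^{(\ell)}\|_*\le A_\ell+\|\dot h^{(\ell-1)}\|_*,\qquad
\|\dot h^{(\ell)}\|_*\le(\alpha+C\beta)\|\dot h^{(\ell-1)}\|_*+C\beta A_\ell .
\]
It follows that $\|\dot h^{(\ell)}\|_*^2\le C(\beta\sum_jA_j)^2\le C\beta\sum_jA_j^2$. Applying Cauchy--Schwarz in \eqref{eq:second}, we obtain
\[
\|\ddot\Phi\|\le C\beta\sum_\ell\big(A'_\ell\|\dot h^{(\ell-1)}\|_*+\|\dot z^{(\ell)}\|_*^2\big)\le C\beta\sum_\ell\big(A_\ell^2+(A'_\ell)^2\big),
\]
which is the claim.
\end{proof}

\section{Proofs: Core Results}\label{sec:core}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
Write $x_{t+1}=x_t+\theta_tv_t$. By \eqref{eq:greedy}, $\E_t\theta_t=0$ and $\E_t\theta_t^2=\sigma_t^2:=a_t^+a_t^-$. Thus $\E_tV(x_{t+1})=V(x_t)-\sigma_t^2$.

Since $0\le V\le P$, the expected number of steps with $a_t^+=a_t^-=\eta$ is at most $P\eta^{-2}$. At any other step, the shorter move freezes a new coordinate and is chosen with probability at least $1/2$. The expected number of these steps is at most $2P$. The walk is a bounded martingale, so $\E q=w$.

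Define
\[
\psi(v):=\frac12\int_0^v\big(\kappa_{\lceil u\rceil}+\omega(\eta)\big)\,du,\qquad0\le v\le P .
\]
This function is nonnegative and concave, and its slope on $[0,k]$ is at least $\frac12(\kappa_k+\omega(\eta))$. Let $k=|S_t|$, so that $V(x_t)\le k$. By Jensen's inequality,
\[
\E_t\psi(V(x_{t+1}))\le\psi(V(x_t)-\sigma_t^2)\le\psi(V(x_t))-\tfrac12(\kappa_k+\omega(\eta))\sigma_t^2 .
\]
If $x_t\in\Cc_B$, then $v_t^TH(x_t)v_t\le\kappa_k$, and Taylor's theorem gives
\[
\E_tf(x_{t+1})\le f(x_t)+\tfrac12(\kappa_k+\omega(\eta))\sigma_t^2 .
\]
So $f(x_t)+\psi(V(x_t))$ is a bounded supermartingale up to the first time $T'$ at which the walk ends or leaves $\Cc_B$. In either case $f(q)\wedge B\le f(x_{T'})$. Optional stopping gives $\E[f(q)\wedge B]\le f(w)+\psi(P)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:projected}]
Every step and the final rounding are unbiased, so $\E q=w$. Lemma \ref{lem:dom} gives \eqref{eq:dom}.

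Let $T'$ be the smaller of $T$ and the first time the walk leaves $\Cc_B$. On the event $t<T'$, Taylor's theorem and Lemma \ref{lem:trace} give
\[
\E_tf(x_{t+1})-f(x_t)\le\frac{\eta^2}2\min\{\rho_{k_t}U_t,\tau_{k_t}\}+\frac M6\eta^3P^3 .
\]
The right side is nonnegative, so we may sum it over all $t<T$. By Lemma \ref{lem:progress}, its first term has expectation at most
\[
\eta^2n_t\min\Big\{\rho_{k_t},\frac{\tau_{k_t}}{2n_t}\Big\}\le4\int_{n_{t+1}}^{n_t}\gamma_{\lfloor u\rfloor}\,du .
\]
Here we used $\eta^2n_t=4(n_t-n_{t+1})$, and the fact that $u\le n_t$ implies $\lfloor u\rfloor\wedge r\le k_t$. Since $T\le5\eta^{-2}\log(P/\eta)$,
\[
\E f(x_{T'})\le f(w)+4\sum_{k=0}^{P-1}\gamma_k+MP^3\eta\log(P/\eta).
\]
Finally, $f(q)\wedge B\le f(x_{T'})+|f(q)-f(x_T)|$, and
\[
\E|f(q)-f(x_T)|\le M\,\E\|q-x_T\|_1=M\,\E V(x_T)\le M\,\E U_T\le2Mn_T\le2M\eta .
\]
Adding the two bounds proves \eqref{eq:cost}.
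\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Let $w$ list the entries of the given matrices, and let $\Phi_x$ be the network with entries $x\in\Cc$. Put $e=\Phi_x-\Phi_w$ and
\begin{equation}\label{eq:loss}
f(x):=\big(N^{-4}+\|e\|^2\big)^{1/2}.
\end{equation}
The norm is that of $\Hc$ for (i), and the root mean square over the inputs for (ii). Then $f$ is smooth, $f(w)=N^{-2}$, and $\|e\|\le f$. We apply Theorem \ref{thm:projected} with $r=P$, $B=\infty$, and $\eta$ so small that the last term of \eqref{eq:cost} is at most $N^{-2}$. It remains to bound $\sum_k\rho_k$. In any direction $Y$,
\begin{equation}\label{eq:fdd}
\ddot f\le\frac{\|\dot\Phi\|^2+\langle e,\ddot\Phi\rangle}{f}\le N^2\|\dot\Phi\|^2+\frac{\langle e,\ddot\Phi\rangle}{f}.
\end{equation}

(i) The last term of \eqref{eq:fdd} is at most $\|\ddot\Phi\|$. By Lemma \ref{lem:derivs}, $\ddot f$ is bounded by the quadratic form
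\[
\frac{\beta^2}{N^2}\Big\|\sum_{\ell,i,j}Y^{(\ell)}_{ij}g^{(\ell)}_ih^{(\ell-1)}_j\Big\|^2
+\frac{C\beta}{N^3}\sum_\ell\bigg(\sum_i\Big\|\sum_jY^{(\ell)}_{ij}h_j^{(\ell-1)}\Big\|^2+\sum_j\Big\|\sum_iY^{(\ell)}_{ij}g_i^{(\ell)}\Big\|^2\bigg).
\]
Given $k$, let $j_1=\lfloor k/2\rfloor$ and $j_2=\lfloor k/(4NL)\rfloor$. Split the first squared norm into its components in $E_{j_1}$ and $E_{j_1}^\perp$. Split each of the other $2NL$ squared norms into its components in $E_{j_2}$ and $E_{j_2}^\perp$.

The components in $E_{j_1}$ and $E_{j_2}$ define a positive semidefinite form $Z$ of rank at most $j_1+2NLj_2\le k$. The others define a positive semidefinite form $R$. By Lemma \ref{lem:smooth} and \eqref{eq:width}, the diagonal of $R$ gives
\[
\rho_k\le\frac{C\beta^2}{N^2(j_1+1)^2}+\frac{C\beta}{N^3(j_2+1)^2}.
\]
Each value of $j_1$ occurs for two values of $k$, and each value of $j_2$ for $4NL$ values of $k$. Hence $\sum_k\rho_k\le C(\beta^2+\beta L)N^{-2}\le CN^{-2}$. Since $\|e\|_\infty\lesssim f$, part (i) follows.

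(ii) The form $N^2\|\dot\Phi\|^2$ now has rank at most $m$ and diagonal at most $C\beta^2N^{-2}$. The last term of \eqref{eq:fdd} is at most $\sum_i\pi_i|\ddot\Phi(y_i)|$, where $\pi_i=|e(y_i)|/(mf)$ and $\sum_i\pi_i\le1$. By Lemma \ref{lem:derivs}, this sum is bounded by a positive semidefinite form of rank at most $2NLm$ and diagonal at most $C\beta N^{-3}$. Therefore
\[
\rho_k\le\frac{C\beta^2}{N^2}\mathbf 1_{k<m}+\frac{C\beta}{N^3}\mathbf 1_{k<m+2NLm},
\]
and $\sum_k\rho_k\le Cm/N^2$.

For a recurrent network, take the same $Y^{(\ell)}$ in every layer. The rank bounds are unchanged and the diagonal bounds grow by a factor of at most $L^2$, so both conclusions persist.
\end{proof}

\end{document}
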